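\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\V}{\mathcal V_k}
\newcommand{\K}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bg}{\bm g}
\newcommand{\bh}{\bm h}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bX}{\bm X}
\newcommand{\bP}{\bm P}
\newcommand{\bG}{\bm G}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\vh}{\widehat{\bm v}}

\title{Recovery and Memorization in Sparse Principal Component Analysis with Non-Oblivious Adversarial Perturbations}
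\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Wang and Yang introduced sparse PCA against an adversary who sees the chosen direction and then moves every sample by at most $\rho$. For Gaussian data, they showed that the population problem has the same solutions as ordinary sparse PCA, whatever $\rho$ is. We ask what the solution is on a finite sample, and find that it can be a copy of one data point. For every dimension, sparsity level $k$ and covariance, once $\rho$ exceeds $(1+o(1))\sigma\sqrt{2\log n}$, where $\sigma^2$ is the largest $k$-sparse variance, the robust component is with high probability \emph{exactly} the normalized truncation of a single sample to its $k$ largest entries. This follows from a dimension-free one-big-jump theorem for Gaussian processes. In the spiked Wishart model with growing $\rho$, we then find an explicit sample size at which the correlation with the ground truth jumps from zero to one. Below that sample size, memorization begins at $\rho=(1+o(1))\sqrt{2\log n}$. Above it, we bound the estimation error, and we obtain its leading constant when there is no sparsity constraint or the constraint is loose.
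\end{abstract}

\section{Introduction}

This paper concerns the sample-wise version of \emph{sparse PCA with non-oblivious adversarial perturbations} (sparse PCA-NOAP), proposed by \citet{HWY}. Let $\bX\in\R^{n\times d}$ have rows $\bx_1,\dots,\bx_n$, and let $\V:=\{\bv:\|\bv\|_2=1,\ \|\bv\|_0\le k\}$. An analyst picks $\bv\in\V$. An adversary then adds a matrix $\bm E$ whose rows have Euclidean norm at most $\rho$, aiming to make $\|(\bX+\bm E)\bv\|_2$ small. The adversary's best reply soft-thresholds every projection, so the robust component is
\begin{equation}\label{eq:problem}
\vh\in\arg\max_{\bv\in\V}R_\rho(\bv),\qquad
R_\rho(\bv)^2:=\sum_{i=1}^n\big(|\ip{\bx_i}{\bv}|-\rho\big)_+^2 .
\end{equation}
We call sample $i$ \emph{active} at $\bv$ if $|\ip{\bx_i}{\bv}|>\rho$.

Theorem~3 of \citet{HWY} shows that, for Gaussian samples, the expectation of $R_\rho^2$ has the same maximizers for all $\rho$. Those authors also observe that active samples become exponentially rare as $\rho$ grows, so that recovery should need more data. They do not analyze the finite-sample solution. We ask two questions about it.
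\textbf{(Q1)} \emph{If the robust component is not close to the population solution, what is it?}
\textbf{(Q2)} \emph{At what sample size does it reach the population solution, and how fast does it converge afterwards?}

\medskip\noindent\textbf{Contributions and paper organization:}
\textbf{1.} Section~\ref{sec:mem} shows that, beyond an explicit budget, exactly one sample is active at the optimum. The result holds for any Gaussian law and any compact feasible set, and its probability bound does not involve the dimension. On $\V$, it identifies $\vh$ as a truncated sample.
\textbf{2.} Section~\ref{sec:stages} treats the spiked Wishart model. It gives an all-or-nothing threshold for recovery and the threshold for memorization, both with sharp constants.
\textbf{3.} Section~\ref{sec:error} gives the estimation error for fixed as well as growing $\rho$.
Section~\ref{sec:summary} lists what remains open. The proofs are in the appendices.

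\medskip\noindent\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean norm and $\|\bx\|_{(k)}:=\max_{\bv\in\V}\ip{\bx}{\bv}$. This maximum is attained at $\bm t_k(\bx)$, the vector obtained by keeping the $k$ entries of $\bx$ of largest magnitude and normalizing. The symbol $\gamma$ denotes a standard normal variable, with density $\varphi$ and upper tail $\overline\Phi$. The map $S_\rho(t):=\operatorname{sgn}(t)(|t|-\rho)_+$ acts entrywise on vectors. Thus
\begin{equation}\label{eq:dual}
R_\rho(\bv)=\|S_\rho(\bX\bv)\|=\max_{\|\bu\|\le1}\ \ip{\bu}{\bX\bv}-\rho\|\bu\|_1 .
\end{equation}
If $R_\rho(\bv)>0$, the maximum is attained at the unit vector $\bu=S_\rho(\bX\bv)/R_\rho(\bv)$, and therefore
\begin{equation}\label{eq:lower-rho}
R_{\rho'}(\bv)\ge R_\rho(\bv)+(\rho-\rho')\|\bu\|_1\qquad\text{for }0\le\rho'\le\rho .
\end{equation}
``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$. If $\rho\ge\max_i\|\bx_i\|_{(k)}$, the objective vanishes identically. We exclude this case: \emph{statements about $\vh$ are asserted for every maximizer that has a positive value.}

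\subsection{Literature Review}

\textbf{Sparse PCA with an adversary.}
Minimax rates without perturbation are due to \citet{Birnbaum}, \citet{CMW} and \citet{VL}. \citet{ACV}, \citet{dOrsi} and \citet{Novikov} estimate a spike from data that have already been corrupted. In Formulation~\eqref{eq:problem}, the data are clean and the adversary is part of the objective. \citet{AdvPCA} introduce a different robust objective, based on reconstruction error, and give an upper bound on its estimation error in the spiked model. With features in the place of samples and $k=d$, Formulation~\eqref{eq:problem} is the $\ell_1$-penalized problem of \citet{Journee}. \emph{We know of no earlier finite-sample threshold for Formulation~\eqref{eq:problem}, nor of a description of its solution when recovery fails.}

\textbf{Optimizers dominated by one observation.}
It is well known that a single sample can dominate a tail-sensitive projection index. This effect produces spurious spikes in independent component analysis \citep{HSV}. It is also the reason that order $d^{p/2}$ samples are needed to estimate all $p$-th moments of marginals for $p>2$ \citep{GR,Vershynin}. Our recovery threshold comes from the same competition. The closest structural result we know is that of \citet{CS}: near-maximizers of a Gaussian quadratic form on the $\ell_p$ sphere, $1\le p<2$, have one macroscopic coordinate. One-big-jump principles for large deviations of sums are classical \citep{DDS}; see \citet{GPT} for a recent multivariate version. \emph{Theorem~\ref{thm:one} differs in giving an exact identity, under the original probability law, for a supremum over an arbitrary index set.}

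\textbf{Sharp transitions and Gaussian tools.}
All-or-nothing transitions are known for optimal estimation in sparse models \citep{RXZ,NWZ}. The transition below belongs to one estimator, and it occurs where ordinary sparse PCA is consistent. Our upper bounds in the spiked model use the comparison of \citet{Chevet} and \citet{Gordon}, in the form given by \citet{TOH}. We also use Gaussian isoperimetry \citep{Borell} and the rotation argument of Maurey and Pisier \citep{Pisier}. Part of Lemma~\ref{lem:two} is an integrated form of Rice's upcrossing argument.

\section{Memorization of a Single Sample}\label{sec:mem}

Sparsity plays no role in the first result, so we state it for a general feasible set.

\begin{theorem}\label{thm:one}
There is an absolute constant $C$ with the following property. Let $\bx_1,\dots,\bx_n$ be i.i.d.\ $\mathcal N(\bm 0,\bS)$, and let $\K\subset\R^d$ be a nonempty compact set on which $\bv^\top\bS\bv\le1$. Fix $\rho_0\ge1$ and put $\mu:=\rho_0^{24}\,n\,e^{-\rho_0^2/2}$. With probability at least $1-C(\mu^{1/7}+e^{-n/16})$,
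\begin{equation}\label{eq:onejump}
\max_{\bv\in\K}\ \sum_{i=1}^n\big(|\ip{\bx_i}{\bv}|-\rho\big)_+^2
=\max_{i\le n}\ \max_{\bv\in\K}\ \big(|\ip{\bx_i}{\bv}|-\rho\big)_+^2
\qquad\text{for all }\rho\ge\rho_0 .
\end{equation}
On the same event, if $\rho>\rho_0$ and this value is positive, then exactly one sample is active at each maximizer of the left side.
\end{theorem}

The proof is in Appendix~\ref{app:one}. We have $\mu\to0$ for $\rho_0^2=2\log n+25\log\log n$. This is optimal up to the coefficient of $\log\log n$: when $d=1$, $\K=\{1\}$, $\bS=1$ and $\rho^2=2\log n-2\log\log n$, the number of active samples tends to infinity in probability.

A direction fixed in advance typically has no active sample at the budget $\rho_0$. In high dimension, however, many directions activate several samples at once, and the theorem says that none of them is optimal. The proof first compares two samples with one, by rotating them in their plane. It then adds the samples one at a time and shows that the conditional probability of beating a fixed record stays almost constant. No net of $\K$ is used, which is why the dimension does not appear.

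\begin{corollary}\label{cor:mem}
Let $\bS\succ\bm 0$, $\sigma^2:=\max_{\bv\in\V}\bv^\top\bS\bv$ and $i_*:=\arg\max_i\|\bx_i\|_{(k)}$. With probability tending to one, uniformly in $d$, $k$ and $\bS$,
\[
\vh=\pm\,\bm t_k(\bx_{i_*})\qquad\text{for all }\rho>\sigma\sqrt{2\log n+25\log\log n}.
\]
\end{corollary}

To obtain the corollary, take $\K=\V/\sigma$. If $i$ is the only active sample at $\vh$, then
\begin{equation}\label{eq:identify}
|\ip{\bx_i}{\vh}|-\rho=R_\rho(\vh)\ge R_\rho(\bm t_k(\bx_{i_*}))\ge\|\bx_{i_*}\|_{(k)}-\rho .
\end{equation}
Ties have probability zero, so $i=i_*$ and $\vh=\pm\bm t_k(\bx_{i_*})$.

In this range, the solution no longer depends on $\rho$, and it can be computed in $O(nd)$ time. Publishing it reveals, up to a common scalar, $k$ entries of one data point. The range is wide in high dimension: for $\bS=\bm I$ and $k=d\gg\log n$, the objective stays positive until $\rho\approx\sqrt d$.

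\begin{remark}
Let $N(\bx):=\max_{\bv\in\K}|\ip{\bx}{\bv}|$. By \eqref{eq:dual}, the identity \eqref{eq:onejump} implies
\[
N\Big(\sum_iu_i\bx_i\Big)\le\max\Big\{\rho_0,\max_iN(\bx_i)\Big\}+\rho_0(\|\bu\|_1-1)\qquad\text{for all unit }\bu\in\R^n .
\]
On the unit vectors with $\|\bu\|_1\le s$, Chevet's inequality bounds the expected supremum by about $\E N(\bx_1)+s\sqrt{2\log n}$. The bound above has an error term that vanishes at the coordinate vectors. This is what allows the optimizer to be identified exactly.
\end{remark}

\section{Statistical Results}\label{sec:stat}

Let $z_k\ge0$ solve $\Prob(|\gamma|>z_k)=k/d$, and define
\[
w^2:=d\,\E\big[\gamma^2\,\ind(|\gamma|>z_k)\big]=k+2d\,z_k\varphi(z_k).
\]
Then $w^2=d$ if $k=d$, and $w^2\sim2k\log(d/k)$ if $k=o(d)$. To first order, $w$ is the Gaussian width of $\V$ (Lemma~\ref{lem:width}).

\begin{assumption}\label{ass}
The samples are i.i.d.\ $\mathcal N(\bm 0,\bm I+\lambda\bv_*\bv_*^\top)$, where $\lambda>0$ is fixed and $\bv_*$ is a unit vector with $k_*\le k$ nonzero entries. The parameters $d,k,\bv_*,\rho$ may depend on $n$, and $w^2/\log n\to\infty$.
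\end{assumption}

No condition is placed on the sizes of the nonzero entries of $\bv_*$. Put $\sigma^2:=1+\lambda$ and
\[
p:=\Prob(\sigma|\gamma|>\rho),\qquad
H:=\E(\sigma|\gamma|-\rho)_+^2,\qquad
n_*:=\frac{w^2}{H}.
\]
Here $H$ is the population robust variance of $\bv_*$. As $\rho\to\infty$,
\[
n_*\sim\frac{\sqrt{2\pi}}{4\sigma^5}\;w^2\,\rho^3\,e^{\rho^2/(2\sigma^2)} .
\]

\subsection{Three stages of the robust component}\label{sec:stages}

\begin{theorem}\label{thm:stages}
Suppose that Assumption~\ref{ass} holds and that $\rho\to\infty$, however slowly. Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item \textbf{Recovery stage.} If $n\ge(1+\epsilon)n_*$, then $|\ip{\vh}{\bv_*}|\to1$ in probability.
\item \textbf{Uninformative stage.} If $n\le(1-\epsilon)n_*$, then $\ip{\vh}{\bv_*}\to0$ in probability. If also $\rho^2\le(2-\epsilon)\log n$ and $k\ge2$, then w.h.p.\ $\vh\ne\pm\bm t_k(\bx_i)$ for every $i$.
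\item \textbf{Memorization stage.} If $n\le(1-\epsilon)n_*$ and $\rho^2\ge(2+\epsilon)\log n$, then w.h.p.\ $\vh=\pm\bm t_k(\bx_{i_*})$, and this vector is asymptotically orthogonal to $\bv_*$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:stages}. The threshold compares two candidates. The ground truth collects about $nH$ from many samples, while the direction of one sample collects about $w^2$ from that sample alone. The theorem shows that no compromise between them is optimal. In the spiked model, memorization begins at $\sqrt{2\log n}$, without the factor $\sigma$ of Corollary~\ref{cor:mem}, provided that $n$ is below the recovery threshold.

\begin{remark}\label{rem:phase}
Let $w^2=n^{\beta+o(1)}$ with $0<\beta<1$, and let $\rho^2=2r\log n$. Ordinary sparse PCA is consistent here. The robust component is consistent for $r<(1+\lambda)(1-\beta)$, and it is a truncated sample for $r>\max\{1,(1+\lambda)(1-\beta)\}$. If $\beta<\lambda/(1+\lambda)$, no stage lies between these two. An increase of the budget by $\epsilon/\rho$ across the threshold, for any fixed $\epsilon>0$, then turns a consistent estimator into a truncated data point.
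\end{remark}

\subsection{Estimation error in the recovery stage}\label{sec:error}

Write $\theta(\bv):=\arccos|\ip{\bv}{\bv_*}|$, and define
\[
\theta_*:=\frac{w\sqrt H}{\lambda\,p\,\sqrt n}.
\]

\begin{theorem}\label{thm:error}
Let Assumption~\ref{ass} hold. Suppose either that $\rho\ge0$ is arbitrary and $n/n_*\to\infty$, or that $\rho\to\infty$ and $n\ge(1+\epsilon)n_*$ for a fixed $\epsilon>0$. Then $\theta_*\to0$, and $\theta(\vh)\le3\theta_*$ w.h.p. If moreover $k=d$ or $k_*=o(k)$, then $\theta(\vh)/\theta_*\to1$ in probability.
\end{theorem}

The proof is in Appendix~\ref{app:error}. At $\rho=0$, the formula reads $\theta_*^2=(1+\lambda)w^2/(\lambda^2n)$. In the cases where it is exact, the adversary therefore multiplies the squared error by $H/(\sigma^2p^2)$. For large $\rho$, this factor is asymptotic to $\sqrt{2\pi}\,(\sigma/\rho)\,e^{\rho^2/(2\sigma^2)}$. Also, as $\rho\to\infty$,
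\[
\theta_*\sim\frac{2\sigma^4}{\lambda\rho^2}\sqrt{\frac{n_*}{n}} .
\]
At the threshold, the angle thus drops from $\pi/2-o(1)$ directly to $O(\rho^{-2})$.

\section{Summary and Future Directions}\label{sec:summary}

A sample-wise adversary leaves the population component unchanged, but it alters the empirical one abruptly. We located the point at which recovery fails, and the point from which the solution is one truncated sample.

Three questions remain. First, we have not described the solution in the uninformative stage when $\rho^2<(2-\epsilon)\log n$; it is natural to ask when one sample still supplies most of the objective. Second, for fixed $\rho$ and $n$ proportional to $w^2$, we do not know the limiting correlation. Third, Theorem~\ref{thm:one} may hold under the weaker condition $n\overline\Phi(\rho_0)\to0$. Our proof loses a power of $\rho_0$.

\appendix
\section{Proofs in Section~\ref{sec:mem}}

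In this appendix, $C$ denotes absolute constants, and $\bx,\by$ are independent standard Gaussian vectors. We use two classical facts.
\begin{itemize}
\item \emph{Gaussian isoperimetry.} If $f$ is $1$-Lipschitz and $\Prob(f(\bx)>\ell)=\overline\Phi(\kappa)$, then $\Prob(f(\bx)>\ell+s)\le\overline\Phi(\kappa+s)$ for all $s\ge0$.
\item \emph{Maximal ergodic inequality.} If $\psi(t)$ is a nonnegative, jointly measurable, stationary process and $s>0$, then $\Prob\big(\sup_{\theta>0}\theta^{-1}\int_0^\theta\psi(t)\,dt>s\big)\le\E\psi(0)/s$.
\end{itemize}

\subsection{A two-sample inequality}

\begin{lemma}\label{lem:two}
Let $f:\R^d\to\R$ be even and $1$-Lipschitz. Let $\ell\in\R$ satisfy $a:=\Prob(f(\bx)>\ell)\le2/3$. For $\rho\ge2$, put $\zeta:=e^{-\rho^2/2}$, and let $B$ be the event that some $(\alpha,\beta)$ with $\alpha^2+\beta^2=1$ satisfies
\[
f(\alpha\bx+\beta\by)-\rho(|\alpha|+|\beta|-1)>\max\{\ell,f(\bx),f(\by)\}.
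\]
Then $\Prob(B)\le C\rho^4a\,(\zeta+a^{5/6}\zeta^{1/6})$.
\end{lemma}

\begin{proof}
If $a=0$, then $f\le\ell$ everywhere and $B$ is empty. Otherwise write $a=\overline\Phi(\kappa)$, so that $\kappa\ge-1/2$. Define
\[
\bx_\theta:=\bx\cos\theta+\by\sin\theta,\qquad
Z(\theta):=(f(\bx_\theta)-\ell)_+,\qquad
b(\theta):=\cos\theta+\sin\theta-1 .
\]
By evenness of $f$ and the symmetries $\by\mapsto-\by$ and $\bx\leftrightarrow\by$,
\begin{equation}\label{eq:reduce}
\Prob(B)\le4\,\Prob\big(Z(\theta)-Z(0)>\rho\,b(\theta)\text{ for some }\theta\in(0,\pi/4]\big).
\end{equation}
The process $Z$ is stationary and has Lipschitz paths. For fixed $\theta$, almost surely $Z'(\theta)$ is the inner product of the gradient of $(f-\ell)_+$ at $\bx_\theta$ with $\bx_{\theta+\pi/2}$. The latter vector is independent of $\bx_\theta$. Given $\bx_\theta$, the derivative is therefore centered Gaussian with variance at most one, and it is zero when $Z(\theta)=0$. For $s,t\ge0$, isoperimetry gives
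\begin{equation}\label{eq:joint}
\E\big[\ind(Z(\theta)>s)\,(Z'(\theta)-t)_+\big]
\le\overline\Phi(\kappa+s)\,e^{-t^2/2}
\le a\,e^{-\kappa s-s^2/2-t^2/2}.
\end{equation}
The last step uses $\varphi(x+s)\le\varphi(x)e^{-\kappa s-s^2/2}$ for $x\ge\kappa$. Put $r:=\rho-2/\rho$, so that $e^{-r^2/2}\le e^2\zeta$. We split the event in \eqref{eq:reduce} according to $\theta$.

\emph{Angles $\theta\le\rho^{-2}$.} Since $b(\theta)\ge\theta(1-\theta)$, we have $\rho\,b(\theta)\ge\theta(r+1/\rho)$. The event thus implies $\theta^{-1}\int_0^\theta(Z'-r)_+>1/\rho$. By the maximal inequality and \eqref{eq:joint} with $s=0$, its probability is at most $e^2\rho\,a\,\zeta$.

\emph{Angles $\theta\in[\rho^{-2},\pi/4]$.} Let $\Delta(t):=Z(t)-Z(0)-r\,b(t)$. The event implies $\Delta(\theta)>(2/\rho)\,b(\rho^{-2})\ge\rho^{-3}$. Since $\Delta(0)=0$, and $\Delta(t)>0$ implies $Z(t)>r\,b(t)$,
\[
\Delta(\theta)_+\le\int_0^{\pi/4}\ind\big(Z(t)>r\,b(t)\big)\,\big(Z'(t)-r\,b'(t)\big)_+\,dt .
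\]
On $[0,\pi/4]$, we have $b'\ge0$, $0\le b\le\sqrt2-1$ and $b^2+b'^2=1-2b$. By \eqref{eq:joint}, the integrand has expectation at most
\[
a\exp\big(-r^2/2+r(r-\kappa)\,b(t)\big).
\]
If $\kappa\ge r$, this is at most $e^2a\zeta$. Suppose instead that $-1/2\le\kappa<r$. Because $\sqrt2-1<5/12$,
\[
(\sqrt2-1)\,r(r-\kappa)\le\tfrac5{12}(r^2-\kappa^2)+C .
\]
For $\kappa\ge0$, this follows from $r(r-\kappa)\le r^2-\kappa^2$. For $\kappa<0$, the gap between the two coefficients absorbs the term linear in $r$. Mills' ratio gives $e^{-\kappa^2/2}\le C(2+\kappa)a\le C\rho a$. The expectation is then at most
\[
Ca\,e^{-r^2/12}e^{-5\kappa^2/12}\le Ca\,\zeta^{1/6}(\rho a)^{5/6}.
\]
Markov's inequality at the level $\rho^{-3}$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

Replacing $\K$ by $\bS^{1/2}\K$, we may assume that $\bS=\bm I$ and that $\K\ne\{\bm 0\}$ lies in the unit ball. We may also assume that $n\ge16$ and that $\mu$ is below a small absolute constant, since the claim is otherwise trivial for large $C$. In Steps~1--3, we take $\rho=\rho_0$. Then $\rho\ge2$ and $n\zeta\le1$, so
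\[
\zeta+a^{5/6}\zeta^{1/6}\le2(n\zeta)^{1/6}(a+1/n).
\]
Lemma~\ref{lem:two} becomes
\begin{equation}\label{eq:eta}
\Prob(B)\le\eta\,a(a+1/n),\qquad\text{where }\eta:=C\mu^{1/6}\text{ is small.}
\end{equation}
Put $Y_{\bx}(\bv):=(|\ip{\bx}{\bv}|-\rho)_+^2$ and $N(\bx):=\max_{\bv\in\K}|\ip{\bx}{\bv}|$. Inequalities between functions are meant on all of $\K$.

\medskip\noindent\textbf{Step 1: two samples against a fixed barrier.}
For a continuous function $T:\K\to[0,\infty)$, let
\[
a(T):=\Prob(Y_{\bx}\not\le T),\qquad
\psi(T):=\Prob(Y_{\bx}\le T,\ Y_{\bx}+Y_{\by}\not\le T).
\]
We claim that, for every $h\in[0,1/4]$,
\begin{equation}\label{eq:tangent}
\psi(T)\le(1+\eta/n)\,a(T)-(1-\eta)\big(2h\,a(T)-h^2\big).
\end{equation}
Write $a=a(T)$. If $a>2/3$, the right side is at least $a/2>1-a\ge\psi(T)$.

Now let $a\le2/3$. The function $f(\bx):=\max_{\bv\in\K}\big(|\ip{\bx}{\bv}|-\sqrt{T(\bv)}\big)$ is even and $1$-Lipschitz, and $Y_{\bx}\le T$ holds exactly when $f(\bx)\le\rho$. Suppose that $Y_{\bx}\le T$ and $Y_{\by}\le T$, but that the sum exceeds $T$ at some $\bv$. Applying \eqref{eq:dual} to these two samples gives a unit vector $(\alpha,\beta)$ with
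\[
\ip{\alpha\bx+\beta\by}{\bv}-\rho(|\alpha|+|\beta|)>\sqrt{T(\bv)}.
\]
So $B$ occurs with $\ell=\rho$. The other way for the event defining $\psi(T)$ to occur is $Y_{\bx}\le T$ and $Y_{\by}\not\le T$, which has probability $a(1-a)$. By \eqref{eq:eta},
\[
\psi(T)\le a(1-a)+\eta\,a(a+1/n)=(1+\eta/n)a-(1-\eta)a^2 .
\]
Since $a^2\ge2ha-h^2$, the claim follows.

\medskip\noindent\textbf{Step 2: adding the samples one at a time.}
Condition on $\bx_1$, and suppose that $N(\bx_1)>\rho$. Define
\[
T_j:=(N(\bx_1)-\rho)^2-\sum_{i\le j}Y_{\bx_i},\qquad
A_j:=\{T_j\ge0\},\qquad
h_j:=\Prob(A_{j+1}^c\mid A_j).
\]
The events $A_j$ decrease and have positive probability, and $A_1$ is certain. By independence,
\[
\E[a(T_j)\mid A_j]=h_j,\qquad \E[\psi(T_j)\mid A_j]=(1-h_j)h_{j+1}.
\]
If $h_j\le1/4$, we average \eqref{eq:tangent} with $h=h_j$ to get $(1-h_j)h_{j+1}\le(1-h_j)h_j+\eta h_j(h_j+1/n)$. Hence
\[
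h_{j+1}\le h_j+\tfrac43\,\eta\,h_j(h_j+1/n).
\]
Let $D:=\min\{2\log(1/\eta),\,n/8\}$. Then $D\ge2$ and $8\eta D\le1$. Suppose that $h_1\le D/n$. As long as $h_j\le2D/n\le1/4$, the increment is at most $8\eta D^2/n^2$. By induction, $h_j\le h_1+8\eta D^2/n\le2D/n$ for all $j<n$. Therefore
\begin{equation}\label{eq:survive}
\Prob(A_n\mid\bx_1)=\prod_{j<n}(1-h_j)\ge(1-h_1)^{n-1}-8\eta D^2
\qquad\text{if }h_1\le D/n .
\end{equation}

\medskip\noindent\textbf{Step 3: averaging over the leading sample.}
As $N$ is a nonzero seminorm, $N(\bx)$ has a continuous law. Choose $\ell$ with $\Prob(N(\bx)>\ell)=D/(2n)$, and let $G:=\{N(\bx_1)>\max(\ell,\rho)\}$. On $G$, we have $h_1=U+\delta$, where
\begin{align*}
U&:=\Prob\big(N(\by)>N(\bx_1)\mid\bx_1\big)\le D/(2n),\\
\delta&:=\Prob\big(N(\by)\le N(\bx_1),\ Y_{\bx_1}+Y_{\by}\not\le(N(\bx_1)-\rho)^2\mid\bx_1\big).
\end{align*}
On $G$, the event defining $\delta$ implies the event $B$ for $f=N$ and this $\ell$, again by \eqref{eq:dual}. Thus \eqref{eq:eta} gives $\E[\delta\,\ind_G]\le\eta D^2/(2n^2)$.

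Given $\bx_1$, the probability that $N(\bx_1)$ is the largest of the $N(\bx_i)$ is $(1-U)^{n-1}$, and $A_n$ is contained in that event. On $G$,
\[
(1-U)^{n-1}-\Prob(A_n\mid\bx_1)\le n\delta+8\eta D^2 .
\]
Indeed, this follows from \eqref{eq:survive} if $\delta\le D/(2n)$, and otherwise $n\delta>1$.

The identity \eqref{eq:onejump} is trivial when $\max_iN(\bx_i)\le\rho$. Summing over the index of the largest $N(\bx_i)$, we see that it fails at $\rho=\rho_0$ with probability at most
\[
\Prob\Big(\max_iN(\bx_i)\le\ell\Big)+n\,\E\big[(n\delta+8\eta D^2)\,\ind_G\big]
\le e^{-D/2}+\tfrac12\eta D^2+4\eta D^3
\le C(\mu^{1/7}+e^{-n/16}).
\]

\medskip\noindent\textbf{Step 4: larger budgets.}
Suppose that \eqref{eq:onejump} holds at $\rho_0$, and put $N^*:=\max_iN(\bx_i)$. Let $\rho>\rho_0$. If $R_\rho$ vanishes on $\K$, there is nothing to prove. Otherwise let $\bv$ be a maximizer, and let $\bu$ be the unit vector in \eqref{eq:lower-rho}. Then
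\[
0<R_\rho(\bv)+(\rho-\rho_0)\|\bu\|_1\le R_{\rho_0}(\bv)\le N^*-\rho_0 .
\]
We also have $R_\rho(\bv)\ge N^*-\rho$ and $\|\bu\|_1\ge1$. Both must be equalities. A unit vector with $\|\bu\|_1=1$ has one nonzero entry, so exactly one sample is active. \qed

\section{Proofs in Section~\ref{sec:stat}}

In this appendix, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $\lambda$. Put
\[
L:=\sqrt{2\log n}=o(w),\qquad
\Lambda:=1+\rho^2,\qquad
M:=\sqrt{nH},\qquad
\bP:=\bm I-\bv_*\bv_*^\top .
\]
Write $\bX=\sigma\bxi\bv_*^\top+\bG\bP$, where $\bxi\in\R^n$ and $\bG\in\R^{n\times d}$ are independent and standard Gaussian. Since $R_\rho$ is even, we consider only vectors with $\ip{\bv}{\bv_*}\ge0$. Let $\bg\in\R^d$ and $\bh\in\R^n$ be further independent standard Gaussian vectors. For $s\in[1,\sigma+1]$ and $\theta\in[0,\pi/2]$, define
\begin{align*}
m(s)&:=\sqrt{n\,\E(s|\gamma|-\rho)_+^2},&q(s)&:=\|S_\rho(s\bxi)\|,\\
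\sigma_\theta&:=\sqrt{\sigma^2-\lambda\sin^2\theta},&Q(\theta)&:=\|S_\rho(\sigma\bxi\cos\theta+\bh\sin\theta)\|.
\end{align*}
Note that $m(\sigma)=M$ and $R_\rho(\bv_*)=q(\sigma)$.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:compare}
For a deterministic compact set $\mathcal T\subset\V$ and a level $\ell$ that depends only on $\bxi$,
\[
\Prob\Big(\max_{\bv\in\mathcal T}R_\rho(\bv)\ge\ell\Big)
\le2\,\Prob\Big(\max_{\bv\in\mathcal T}\big\{|\ip{\bg}{\bP\bv}|+Q(\theta(\bv))\big\}\ge\ell\Big).
\]
\end{lemma}

\begin{proof}
Condition on $\bxi$, use \eqref{eq:dual}, and write $\by=\bP\bv$. Consider the two Gaussian processes
\[
\ip{\bu}{\bG\by}+\gamma\|\bu\|\|\by\|
\qquad\text{and}\qquad
\|\bu\|\ip{\bg}{\by}+\|\by\|\ip{\bh}{\bu}.
\]
The covariance of the first minus that of the second is
\[
\big(\|\bu\|\|\bu'\|-\ip{\bu}{\bu'}\big)\big(\|\by\|\|\by'\|-\ip{\by}{\by'}\big)\ge0,
\]
and their variances agree. Add $\sigma\cos\theta(\bv)\ip{\bu}{\bxi}-\rho\|\bu\|_1$ to both. By Slepian's lemma, the maximum of the first is stochastically dominated by the maximum of the second. Restricting to $\gamma\ge0$ removes the term containing $\gamma$ and costs a factor of $2$. Finally, $\|\by\|=\sin\theta(\bv)$, so maximizing the second process over $\|\bu\|\le1$ gives at most $|\ip{\bg}{\bP\bv}|+Q(\theta(\bv))$.
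\end{proof}

\begin{lemma}\label{lem:width}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(a)] $\|\bg\|_{(k)}=(1+o_{\Prob}(1))w$, and $\max_{\bv\in\V}|\ip{\bg}{\bP\bv}|\le(1+o_{\Prob}(1))w$.
\item[(b)] For fixed $a\in(0,1]$, the maximum of $|\ip{\bg}{\bP\bv}|$ over $\{\bv\in\V:\ip{\bv}{\bv_*}\ge a\}$ is at most $(1-a^2/2+o_{\Prob}(1))w$.
\item[(c)] For all $\bv\in\V$, $|\ip{\bg}{\bP\bv}|\le W\theta(\bv)$, where $W\le(\sqrt2+o_{\Prob}(1))w$. If $k=d$ or $k_*=o(k)$, then $W\le(1+o_{\Prob}(1))w$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $\by\in\R^d$,
\[
\|\by\|_{(k)}^2\le kz_k^2+\sum_j(y_j^2-z_k^2)_+=kz_k^2+\|\by\|^2-\sum_j\min(y_j^2,z_k^2).
\]
For $\by=\bg$, the right side has mean $w^2$. Shifting $\gamma$ by a constant does not decrease $\E\min(\gamma^2,z_k^2)$. Hence $\E\|\bg+\bm m\|_{(k)}^2\le w^2+\|\bm m\|^2$ for every fixed $\bm m$, and Gaussian concentration gives
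\begin{equation}\label{eq:shift}
\|\bg+\bm m\|_{(k)}\le\sqrt{w^2+\|\bm m\|^2}+O_{\Prob}(1).
\end{equation}
Also, $|\ip{\bg}{\bP\bv}-\ip{\bg}{\bv}|\le|\ip{\bg}{\bv_*}|=O_{\Prob}(1)$. Taking $\bm m=\bm 0$ proves the upper bounds in (a). For (b), use $\pm\ip{\bg}{\bv}+a^2w\le\|\pm\bg+aw\bv_*\|_{(k)}$, then \eqref{eq:shift} and $\sqrt{1+a^2}\le1+a^2/2$.

For the lower bound in (a), pass to a subsequence on which $k$ is constant or tends to infinity. If $k$ is constant, then $d\to\infty$, and both sides are asymptotic to $\sqrt{2k\log d}$. If $k\to\infty$, fix $\delta\in(0,1)$ and choose $z$ with $\Prob(|\gamma|>z)=(1-\delta)k/d$. W.h.p.\ at most $k$ entries of $\bg$ exceed $z$ in magnitude. The sum of their squares has mean at least $(1-\delta)w^2$. Its variance is $O(1/k)$ times its squared mean, because $\E[\gamma^4\mid|\gamma|>z]\lesssim\E[\gamma^2\mid|\gamma|>z]^2$. Apply Chebyshev's inequality and let $\delta\to0$.

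For (c), $\bP\bv$ has norm $\sin\theta(\bv)$ and at most $k':=\min(k+k_*,d)$ nonzero entries. Take $W:=\|\bg\|_{(k')}\le\sqrt{k'/k}\,\|\bg\|_{(k)}$.
\end{proof}

\begin{lemma}\label{lem:profile}
The following hold uniformly in $\rho\ge0$.
\begin{enumerate}
\item[(a)] On $[1,\sigma+1]$, $m'/m\asymp\Lambda$ and $|m''|/m'\lesssim\Lambda$. Moreover,
\[
m(\sigma_\theta)\le Me^{-c\Lambda\theta^2},\qquad
np\asymp\Lambda M^2,\qquad
\theta_*=\frac{\sigma w}{\lambda m'(\sigma)}\asymp\frac{w}{\Lambda M}.
\]
\item[(b)] W.h.p., for all $s\in[1,\sigma+1]$ and all $\theta\in[0,\pi/2]$,
\[
|q(s)-m(s)|\le CL,\qquad|Q(\theta)-q(\sigma_\theta)|\le CL\theta+n^{-3}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $H(s):=m(s)^2/n$, $p(s):=\Prob(s|\gamma|>\rho)$ and $\tau:=\rho/s$. Then
\[
H(s)=2s^2\varphi(\tau)I_2,\qquad p(s)=2\varphi(\tau)I_0,\qquad
I_j:=\int_0^\infty y^je^{-\tau y-y^2/2}\,dy\asymp(1+\tau)^{-j-1}.
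\]
Hence $p(s)/H(s)\asymp\Lambda$ and $p'(s)/p(s)=\tau/(sI_0)\lesssim\Lambda$. Gaussian integration by parts gives $H'(s)=2s\,p(s)$, so $m'(s)=ns\,p(s)/m(s)$. All the claims follow, using $\sigma-\sigma_\theta\asymp\theta^2$.

(b) The variable $q(s)$ is an $s$-Lipschitz function of $\bxi$ with second moment $m(s)^2$. So $|\E q(s)-m(s)|\le s$, and $q(s)$ has sub-Gaussian fluctuations of order one.

Next, write $\sigma\bxi\cos\theta+\bh\sin\theta=\sigma_\theta\bxi_\alpha$, where $\bxi_t:=\bxi\cos t+\bh\sin t$ and $0\le\alpha\le\theta$. For the $\sigma$-Lipschitz function $\Psi(\by):=\|S_\rho(\sigma_\theta\by)\|$,
\[
Q(\theta)-q(\sigma_\theta)=\int_0^\alpha\ip{\nabla\Psi(\bxi_t)}{\bxi_{t+\pi/2}}\,dt .
\]
Given $\bxi_t$, the integrand is centered Gaussian with variance at most $\sigma^2$. By Jensen's inequality, the integral is sub-Gaussian with variance proxy $\sigma^2\theta^2$.

A union bound gives both estimates on grids of mesh $n^{-4}$. On the event $\|\bxi\|,\|\bh\|\le2\sqrt n$, the functions $m$, $q$ and $Q$ are $O(\sqrt n)$-Lipschitz, which extends the estimates to all $s$ and $\theta$.
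\end{proof}

\subsection{Proof of Theorem~\ref{thm:error}}\label{app:error}

Under either hypothesis, $M\ge(1+\epsilon_1)w$ for some fixed $\epsilon_1>0$, and $\Lambda M^2/w^2\to\infty$. By Lemma~\ref{lem:profile}(a), $\Lambda\theta_*^2\to0$. Since $nH\ge1$, we have $\Lambda\lesssim\log n$, and so $\theta_*\ge1/n$ for large $n$. Choose $\omega\to0$ so slowly that
\[
\omega M/L\to\infty,\qquad\omega/(\Lambda\theta_*^2)\to\infty .
\]

\medskip\noindent\textbf{Step 1: an upper envelope.}
Put $A(\bv):=|\ip{\bg}{\bP\bv}|+Q(\theta)-q(\sigma)$, where $\theta=\theta(\bv)$. By Lemmas~\ref{lem:width} and~\ref{lem:profile}, w.h.p.\ every $\bv\in\V$ satisfies
\[
A(\bv)\le\min\{W\theta,\,(1+o(1))w\}+CL\theta+n^{-3}+q(\sigma_\theta)-q(\sigma).
\]
Fix $C_0$ so large that $(1-e^{-cC_0})(1+\epsilon_1)\ge1+\epsilon_1/2$, with $c$ from Lemma~\ref{lem:profile}(a). We distinguish three ranges.

\emph{Range $\Lambda\theta^2\le\omega$.} Let $\delta:=\lambda\omega/\Lambda\ge\sigma-\sigma_\theta$. The function $q$ is convex. Its secant slope on $[\sigma_\theta,\sigma]$ therefore lies between its secant slopes on $[\sigma-\delta,\sigma]$ and on $[\sigma,\sigma+\delta]$. By Lemma~\ref{lem:profile}, both of these equal $(1+o(1))m'(\sigma)+O(L/\delta)$, and $L/\delta=o(\Lambda M)=o(m'(\sigma))$. Since $\sigma-\sigma_\theta=(1+o(1))\lambda\theta^2/(2\sigma)$, we obtain
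\begin{equation}\label{eq:drift}
q(\sigma_\theta)-q(\sigma)=-(1+o(1))\frac{w\theta^2}{2\theta_*}
\end{equation}
uniformly in this range. With $t:=\theta/\theta_*$, it follows that
\begin{equation}\label{eq:envelope}
A(\bv)\le w\theta_*\Big[\Big(\frac Ww+o(1)\Big)t-(1-o(1))\frac{t^2}2+o(1)\Big].
\end{equation}

\emph{Range $\omega\le\Lambda\theta^2\le C_0$.} Here $q(\sigma_\theta)-q(\sigma)\le-c'M\Lambda\theta^2+2CL$, for a constant $c'>0$ that depends on $C_0$. We have $M\Lambda\theta^2\ge\omega M\gg L$ and $M\Lambda\theta^2\asymp w\theta\cdot\theta/\theta_*\gg w\theta$. Hence $A(\bv)<0$.

\emph{Range $\Lambda\theta^2\ge C_0$.} Here $q(\sigma_\theta)-q(\sigma)\le-(1+\epsilon_1/2)w+2CL$. Hence $A(\bv)<0$ again.

Since $3>2\sqrt2$, the right side of \eqref{eq:envelope} is negative for $t\ge3$. Apply Lemma~\ref{lem:compare} with $\mathcal T=\{\bv:\theta(\bv)\ge3\theta_*\}$ and $\ell=q(\sigma)$. W.h.p.\ every vector in $\mathcal T$ has a smaller value than $\bv_*$. This proves the first assertion.

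Now suppose that $k=d$ or $k_*=o(k)$, so that $W\le(1+o_{\Prob}(1))w$. Recall that $t-t^2/2=1/2-(t-1)^2/2$. For fixed $\epsilon_2\in(0,1)$, the same argument shows that w.h.p.
\begin{equation}\label{eq:off}
R_\rho(\bv)<q(\sigma)+\big(\tfrac12-\tfrac13\epsilon_2^2\big)w\theta_*
\qquad\text{whenever }|\theta(\bv)/\theta_*-1|\ge\epsilon_2 .
\end{equation}

\medskip\noindent\textbf{Step 2: a vector that attains the envelope.}
By Lemma~\ref{lem:profile}(b), $q(\sigma)=(1+o_{\Prob}(1))M$. Let $\bu_0:=S_\rho(\sigma\bxi)/q(\sigma)$, or any unit vector if $q(\sigma)=0$. Then $\bg':=\bG^\top\bu_0$ is standard Gaussian and independent of $\bxi$.

If $k=d$, let $\bz:=\bP\bg'/\|\bP\bg'\|$. Otherwise, set the entries of $\bg'$ on the support of $\bv_*$ to zero, and let $\bz$ be the image of the result under $\bm t_{k-k_*}$. In the second case,
\[
\|\bg'\|_{(k)}^2\ge\ip{\bg'}{\bz}^2\ge(1-k_*/k)\|\bg'\|_{(k)}^2-O_{\Prob}(k_*),
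\]
and $k_*=o(k)=o(w^2)$. In both cases, therefore,
\[
\bz\perp\bv_*,\qquad
\ip{\bg'}{\bz}=(1+o_{\Prob}(1))w,\qquad
\bv:=\bv_*\cos\theta_*+\bz\sin\theta_*\in\V .
\]

Take an independent $\gamma$, and realize $\bh$ as $\bh:=(\bm I-\bu_0\bu_0^\top)\bG\bz+\gamma\bu_0$. Given $(\bxi,\bg')$, this vector is standard Gaussian, so Lemma~\ref{lem:profile} applies to the pair $(\bxi,\bh)$. With $\by:=\sigma\bxi\cos\theta_*+\bh\sin\theta_*$,
\[
\bX\bv=\by+\sin\theta_*\,\big(\ip{\bg'}{\bz}-\gamma\big)\bu_0 .
\]
Inserting $\bu_1:=S_\rho(\by)/Q(\theta_*)$ in \eqref{eq:dual} gives
\begin{equation}\label{eq:test}
R_\rho(\bv)\ge Q(\theta_*)+\sin\theta_*\,\big(\ip{\bg'}{\bz}-\gamma\big)\ip{\bu_1}{\bu_0}.
\end{equation}

We show that $\ip{\bu_1}{\bu_0}\to1$ in probability. Let $y$ and $y_0$ be corresponding entries of $\by$ and $\sigma\bxi$. Then
\[
|S_\rho(y)-S_\rho(y_0)|^2\le(y-y_0)^2\big[\ind(|y|>\rho)+\ind(|y_0|>\rho)\big].
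\]
The variance of $y-y_0$, and its covariances with $y$ and with $y_0$, are all $O(\theta_*^2)$. So $\E[(y-y_0)^2\mid y]\lesssim\theta_*^2+\theta_*^4y^2$, and the same holds with $y_0$ in place of $y$. Both variables have variance at most $\sigma^2$, and $\E[y_0^2\,\ind(|y_0|>\rho)]\le2\rho^2p+2H\lesssim\Lambda p$. Hence
\[
\E\|S_\rho(\by)-S_\rho(\sigma\bxi)\|^2\lesssim np\,\theta_*^2(1+\Lambda\theta_*^2)\asymp\Lambda\theta_*^2M^2=o(M^2).
\]
As $q(\sigma)=(1+o_{\Prob}(1))M$, this proves the convergence.

By \eqref{eq:drift} and Lemma~\ref{lem:profile}(b), $Q(\theta_*)=q(\sigma)-(\frac12+o_{\Prob}(1))w\theta_*$. Then \eqref{eq:test} yields
\[
R_\rho(\bv)\ge q(\sigma)+\big(\tfrac12-o_{\Prob}(1)\big)w\theta_* .
\]
Comparing with \eqref{eq:off} shows that $|\theta(\vh)/\theta_*-1|<\epsilon_2$ w.h.p. \qed

\subsection{Proof of Theorem~\ref{thm:stages}}\label{app:stages}

The recovery stage is contained in Theorem~\ref{thm:error}. From now on, let $n\le(1-\epsilon)n_*$.

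\medskip\noindent\textbf{Step 1: orthogonality.}
Put $\rho_1:=\min\{\rho,2\sigma L\}$, so that $\rho_1\to\infty$ and $\rho_1=o(w)$. In this step, $M$, $\Lambda$ and $Q$ refer to the budget $\rho_1$. We have $M\le(1-\epsilon/2)w$ for large $n$: this is the hypothesis if $\rho_1=\rho$, and otherwise $M\to0$.

The vector $\bx_1$ differs from a standard Gaussian vector by a vector of norm $O_{\Prob}(1)$. By \eqref{eq:lower-rho} and Lemma~\ref{lem:width}(a), every maximizer $\vh$ of $R_\rho$ with a positive value satisfies
\begin{equation}\label{eq:single}
R_{\rho_1}(\vh)\ge R_\rho(\vh)+\rho-\rho_1\ge\|\bx_1\|_{(k)}-\rho_1=(1-o_{\Prob}(1))w .
\end{equation}

Fix $a\in(0,1)$ and let $\mathcal T:=\{\bv\in\V:\ip{\bv}{\bv_*}\ge a\}$. By Lemma~\ref{lem:profile}, w.h.p.\ $Q(\theta)\le Me^{-c\Lambda\theta^2}+o(w)$ for all $\theta$. For $\theta(\bv)\le\epsilon/8$, Lemma~\ref{lem:width}(c) gives
\[
|\ip{\bg}{\bP\bv}|+Q(\theta(\bv))\le\big(\sqrt2\,\epsilon/8+1-\epsilon/2+o(1)\big)w\le(1-\epsilon/4)w .
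\]
For $\theta(\bv)\ge\epsilon/8$, we have $Q(\theta(\bv))=o(w)$, because $\Lambda\to\infty$. If also $\bv\in\mathcal T$, Lemma~\ref{lem:width}(b) bounds the same sum by $(1-a^2/2+o(1))w$. Lemma~\ref{lem:compare} now shows that w.h.p.
\[
\max_{\bv\in\mathcal T}R_{\rho_1}(\bv)<\big(1-\tfrac15\min\{\epsilon,a^2\}\big)w .
\]
Together with \eqref{eq:single}, this gives $|\ip{\vh}{\bv_*}|<a$ w.h.p.

\medskip\noindent\textbf{Step 2: memorization.}
Let $\rho^2\ge(2+\epsilon)\log n$. Choose $a\in(0,1)$ such that $s^2:=1+\lambda a^2$ satisfies $s^2(2+\epsilon/2)<2+\epsilon$. Define
\[
\K:=\{\bv/s:\ \bv\in\V,\ |\ip{\bv}{\bv_*}|\le a\},\qquad
\rho_0:=\sqrt{(2+\epsilon/2)\log n}.
\]
The variances on $\K$ are at most one, $\rho/s>\rho_0$, and $\mu\to0$. By Step~1, w.h.p.\ $\vh/s$ belongs to $\K$, and so it maximizes $R_{\rho/s}$ over $\K$. By Theorem~\ref{thm:one}, exactly one sample is active at $\vh$. Then \eqref{eq:identify} gives $\vh=\pm\bm t_k(\bx_{i_*})$.

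\medskip\noindent\textbf{Step 3: no memorization at smaller budgets.}
Let $\rho^2\le(2-\epsilon)\log n$ and $k\ge2$. Fix $i$, condition on $\bx_i$, and put $\bv:=\bm t_k(\bx_i)$. The projections $\ip{\bx_j}{\bv}$, $j\ne i$, are independent centered Gaussians with variance at least one. The probability that none of these samples is active is at most $\exp(-2(n-1)\overline\Phi(\rho))=o(1/n)$.

Choose a unit vector $\by\perp\bv$ that depends only on $\bx_i$ and is supported within the support of $\bv$. The curve $\bv\cos t+\by\sin t$ stays in $\V$. At $t=0$, the derivative of $R_\rho^2$ along this curve is
\[
2\sum_{j=1}^nS_\rho(\ip{\bx_j}{\bv})\ip{\bx_j}{\by}.
\]
The term $j=i$ vanishes, because $\bx_i$ is proportional to $\bv$ on the support of $\bv$. Given $\bx_i$ and all projections on $\bv$, the variables $\ip{\bx_j}{\by}$, $j\ne i$, are independent nondegenerate Gaussians. If some sample $j\ne i$ is active, the derivative is thus almost surely nonzero, and $\pm\bv$ is not a maximizer. A union bound over $i$ completes the proof. \qed

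\end{document}
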